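# THE BEST-CASE RATE OF THE KAPUR–VAN SLYKE CUTTING PLANE ALGORITHM ON LINEAR-QUADRATIC PROBLEMS WITH A REGULAR BOUNDARY ARC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm of Kapur and Van Slyke handles state constraints by repeatedly imposing their integral over the times at which they are violated. We determine its fastest possible rate on strictly feasible, uniformly convex linear-quadratic problems with a regular boundary arc. This is an interval on which the data are smooth, the optimal control is interior, and one constraint, of order $r$, is active with a nonconstant $C^1$ shadow price. On every such problem the control error after $k$ cuts is at least a constant times $2^{-(r+1)k}$. For every $r$ we construct problems which attain this rate. For a class of discretized problems with linear cost, we show that exact termination requires a number of cuts proportional to the number of grid points unless the multiplier is a polynomial.

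## 1. INTRODUCTION AND SUMMARY

Kapur and Van Slyke [7] apply the cutting plane method of Cheney–Goldstein [3] and Kelley [9] to linear control problems with state constraints. Their cuts give each instant the weight 0 or 1. They prove convergence, show that slack cuts may be dropped when the cost is uniformly convex, and give no rate. We show that the weights limit the speed of the algorithm even on its most favorable problems.

There are three parts to the paper. In the first, Section 2 reviews the algorithm and Section 3 proves

$$\|u^k-u^*\|\ \ge\ c\,2^{-rk-s_k}\ \ge\ c\,2^{-(r+1)k}$$

for every strictly feasible, uniformly convex linear-quadratic problem with a regular boundary arc of order $r$ (Assumptions A1–A4). Here $s_k$ is the number of binding cuts. On these problems convergence is therefore never finite or superlinear, and the best rate is possible only if all but finitely many cuts are kept. Section 4 attains the bound. The construction works for every time-invariant plant with one constrained output, no imaginary eigenvalues and nonzero static gain, given a suitable cost and a short periodic horizon. The $k$th cut is then the $k$th binary digit of time.

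The second part, Section 5, concerns the Euler discretization with $K$ steps. It treats time-invariant systems with linear cost in which the constrained state is the integral of the control and the control bound is slack on an interval. If the multiplier is not a polynomial, any family of cuts which gives the exact optimal value has at least $cK$ members.

The third part, Section 6, gives two examples. In the first, the lower bound is exact at every iteration, including its constant. The second adds one coefficient to the numerical example of [7]. One cut gives the exact value when that coefficient is zero, and $(\frac13-o(1))K$ cuts are needed for every other value.

The familiar lower bound for Kelley's method (Nesterov [14, Section 3.3.2]) uses a specially constructed bad problem. Theorem 3.1 holds problem by problem, and in this respect its closest relative is the bound of Canon and Cullum [2] for the Frank–Wolfe method. Levitin and Polyak [11], Topkis [16], and Kryazhimskii and Ruszczyński [10] prove convergence results for related cutting and aggregation methods. To our knowledge Theorems 3.1, 4.1, 5.1 and 6.1 are new. Lemma 2.1 is known.

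Several tools are borrowed. Our zero count follows the theory of monosplines (Karlin and Schumaker [8]), and the extremal polynomial in Section 6 is familiar from optimal quadrature (Nikolskii [15]). Section 5 is related to the representation of powers as subset sums, studied by Moulton [13], Develin [4] and Mills [12]. It uses the pigeonhole argument of Siegel's lemma with the concentration refinement of Erdős and Moser [1, Section 4.6].

## 2. THE ALGORITHM FOR LINEAR-QUADRATIC PROBLEMS

Consider the problem

$$
\begin{aligned}
\text{Minimize}\quad & C(u)=\int_0^T\left[\tfrac12x^\top Qx+\tfrac12u^\top Pu+q\cdot x+p\cdot u\right]dt\\
\text{Subject to}\quad & \dot x=Ax+Bu,\quad x(0)=\xi,\quad x(T)\in X^T,\quad u(t)\in U(t),\\
& Dx\le d\quad\text{a.e.}
\end{aligned}\tag{1}
$$

The coefficients may depend on $t$, and $D$ has rows $D_1,\dots,D_m$. We write $\|\cdot\|$ for the $L_2$ norm and $S$ for the set of controls satisfying all the conditions except possibly $Dx\le d$.

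**Assumption A1:** The coefficients are bounded and measurable. $Q$ and $P$ are symmetric, $Q$ is positive semidefinite, and $v^\top Pv\ge\sigma|v|^2$ with $\sigma>0$. $X^T$ is closed and convex. $U(t)$ is compact, convex and Hausdorff continuous.

We also allow the end conditions to be replaced by $x(0)=x(T)$, provided $\dot x=Ax$ has no nonzero solution satisfying this condition. In either case $u\mapsto x$ is a continuous affine map from $L_2$ to $C[0,T]$.

**Assumption A2:** Some control in $S$ gives $D_ix<d_i$ a.e. for all $i$.

Problem (1) then has a unique solution $u^*,x^*$. We number the iterates so that $u^k$ is computed after $k$ cuts have been formed.

**Step 0:** Let $u^0$ minimize $C$ on $S$. Set $k=0$.

**Step 1:** Put $\pi_i^k(t)=1$ where $D_ix^k>d_i$, and $\pi_i^k(t)=0$ elsewhere. If $\pi^k=0$ a.e., stop. Otherwise add the cut

$$\int_0^T\pi^k\cdot(Dx-d)\,dt\le0 .$$

**Step 2:** Let $u^{k+1}$ minimize $C$ on $S$ subject to the current cuts. In the *revised algorithm*, discard the cuts which are slack at $u^{k+1}$. Increase $k$ and return to Step 1.

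Our results apply to both versions. Let $s_k\le k$ be the number of current cuts binding at $u^k$. In [7] each cut is carried as an extra state variable, so $s_k$ is the number of extra states kept by the revised algorithm. If the algorithm stops, we regard all sequences as constant from then on.

**Lemma 1** (see [7], [16])**:** $\ \frac\sigma2\|u^k-u^*\|^2\le C(u^*)-C(u^k)\to0$.

**Proof:** The control $u^k$ minimizes $C$ on $S$ subject to its binding cuts alone. Both $u^*$ and $u^{k+1}$ satisfy these cuts. Strong convexity gives the stated inequality, and also the same inequality with $u^{k+1}$ in place of $u^*$. Hence $\|u^{k+1}-u^k\|\to0$. Since $u^{k+1}$ satisfies the new cut,

$$\int\sum_i(D_ix^k-d_i)_+\,dt\le\int\pi^k\cdot D(x^k-x^{k+1})\,dt\to0 .$$

Thus every weak cluster point is feasible. Weak compactness of $S$ and lower semicontinuity give $\lim C(u^k)\ge C(u^*)$. ∎

The control in A2 satisfies every cut strictly. So the $k$th subproblem has Lagrange multipliers $\lambda_j^k\ge0$, which are zero unless cut $j$ is present and binding. With $\nu^k=\sum_{j<k}\lambda_j^k\pi^j$,

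$$C(u)+\int_0^T\nu^k\cdot(Dx-d)\,dt\ \ge\ C(u^k)\qquad(u\in S),\tag{2}$$

with equality at $u^k$. The function $\nu^k$ takes at most $2^{s_k}$ values.

## 3. A LOWER BOUND ON BOUNDARY ARCS

An open interval $I\subset(0,T)$ is a *regular boundary arc of order $r$* if the next two assumptions hold.

**Assumption A3:** On $I$ the functions $A,B,D,d,P,Q$ are $C^\infty$, $D_1x^*=d_1$, and $D_ix^*<d_i$ for $i\ge2$. For a.e. $t\in I$, $U(t)$ contains a ball of fixed radius about $u^*(t)$. With $L_0=D_1$ and $L_{j+1}=\dot L_j+L_jA$, we have throughout $I$

$$L_jB=0\quad(0\le j\le r-2),\qquad L_{r-1}B\ne0 .$$

**Assumption A4:** Let $V(\phi)$ be the optimal value when $d_1$ is replaced by $d_1-\phi$. There is a nonconstant $\mu\in C^1(I)$ such that, for each $\phi\in C_c^\infty(I)$,

$$V(\theta\phi)=V(0)+\theta\int\mu\phi\,dt+o(\theta)\qquad(\theta\to0).$$

Thus $\mu$ is the shadow price, or multiplier density, of the active constraint. Nothing is assumed about junctions or about the structure of the solution outside $I$.

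**Theorem 1:** Under A1–A4 neither version of the algorithm stops. There is $c>0$, depending on the problem, such that for all sufficiently large $k$

$$\|u^k-u^*\|\ge c\,2^{-rk-s_k},\qquad \int_I|D_1x^k-d_1|\,dt\ge c\,2^{-2rk-s_k}.\tag{1}$$

**Corollary:** Under A1–A4, for large $k$,

$$\|u^k-u^*\|\ge c\,2^{-(r+1)k},\qquad C(u^*)-C(u^k)\ge\tfrac\sigma2c^2\,4^{-(r+1)k}.$$

If the revised algorithm achieves $\|u^k-u^*\|=O(2^{-(r+1)k})$, it discards only finitely many cuts.

The corollary follows from Lemma 2.1, from $s_k\le k$, and from the fact that the revised algorithm has discarded $k-s_k$ cuts by iteration $k$. We prove the theorem with three lemmas. The main point is that the total number of violation intervals can at most double at each iteration, up to an additive constant.

**Lemma 1:** On each compact interval $J\subset I$, we have $\int_s^t(\nu_1^k-\mu)\to0$ uniformly in $s,t\in J$, and $\int_J\nu_i^k\to0$ for $i\ge2$. The algorithm does not stop.

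**Proof:** Apply (2.2) to the controls feasible for $V(\theta\phi)$. This gives

$$V(\theta\phi)\ge C(u^k)+\theta\int\nu_1^k\phi\,dt .$$

Let $k\to\infty$, and then let $\theta\to0$ from each side. By Lemma 2.1 and A4, $\int\nu_1^k\phi\to\int\mu\phi$.

Since $\nu_1^k\ge0$, we may squeeze the indicator of $[s,t]$ between test functions to get $\int_s^t\nu_1^k\to\int_s^t\mu$. The convergence is uniform because the primitives are monotone and their limit is continuous.

Taking $u=u^*$ in (2.2) gives $\int\nu^k\cdot(d-Dx^*)\to0$. This proves the assertion for $i\ge2$.

If the algorithm stopped at iteration $k$, we would have $\nu_1^k=\mu$ a.e. on $I$. This is impossible, since $\nu_1^k$ takes finitely many values and $\mu$ is continuous and nonconstant. ∎

**Lemma 2:** There are a compact interval $J\subset I$ on which $\dot\mu\ne0$, and smooth nowhere vanishing functions $\rho,\gamma$ on $J$, with the following property. For all large $k$, the function $y=D_1x^k-d_1$ has an absolutely continuous derivative of order $2r-1$ on $J$, and

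$$\frac d{dt}\left(\rho\,y^{(2r-1)}\right)=\rho\gamma\,(\mu^k-\nu_1^k)\quad\text{a.e.},\tag{2}$$

where $\mu^k\to\mu$ in $C^1(J)$.

**Proof:** *Choice of the interval.* Start with any nondegenerate $J$ on which $\dot\mu\ne0$. Since $x^k\to x^*$ uniformly, there is $k_0$ such that $\pi_i^k=0$ on $J$ for $i\ge2$ and $k\ge k_0$.

On $I$ each $\pi_i^j$ is the indicator of an open set, and the boundary of an open set is nowhere dense. We can therefore shrink $J$ so that the finitely many $\pi_i^j$ with $j<k_0$ are constant on it. Write $J=[t_0,t_1]$. Now $\tilde\nu^k=(\nu_2^k,\dots,\nu_m^k)$ is constant on $J$, and it tends to zero by Lemma 1.

*The adjoint equation.* Let $\mathcal U$ be the set of measurable selections of $U$ on $J$. With $\Phi$ the transition matrix, put

$$\Lambda v=\int_J\Phi(t_1,t)B(t)v(t)\,dt ,$$

and let $\mathcal R$ be the range of $\Lambda$. Let $F_k(v)$ be the contribution of $J$ to the left side of (2.2), using the trajectory which starts from $x^k(t_0)$. By Lemma 1 the $F_k$ are uniformly bounded on $\mathcal U$.

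Replacing $u^k$ on $J$ by any $v\in\mathcal U$ with $\Lambda v=\Lambda u^k$ leaves the trajectory unchanged outside $J$. Hence $u^k$ minimizes $F_k$ among these $v$.

By A3, $\Lambda\mathcal U$ contains a ball of $\mathcal R$ about $\Lambda u^*$. For large $k$ it therefore contains a ball of fixed radius about $\Lambda u^k$. So the uniformly bounded convex functions $z\mapsto\inf\{F_k(v):v\in\mathcal U,\ \Lambda v=z\}$ have subgradients $-\eta^k$ at $\Lambda u^k$, with $\eta^k$ bounded. It follows that $u^k$ minimizes $F_k(v)+\eta^k\cdot\Lambda v$ on $\mathcal U$. Define

$$-\dot\psi^k=A^\top\psi^k+Qx^k+q+D^\top\nu^k,\qquad\psi^k(t_1)=\eta^k .$$

The first order condition says that $u^k(t)$ is the projection onto $U(t)$, in the metric $P(t)$, of

$$v^k=-P^{-1}(p+B^\top\psi^k).$$

Take any subsequence on which $\eta^k$ converges. Variation of constants, integration by parts and Lemma 1 show that $\psi^k$ converges uniformly along it to a solution of

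$$-\dot\psi=A^\top\psi+Qx^*+q+D_1^\top\mu .$$

In the limit $u^*$ is the projection of $-P^{-1}(p+B^\top\psi)$. Since $u^*$ is interior, the two are equal. Hence the whole sequence $v^k$ tends to $u^*$ in $L_\infty(J)$, and $u^k=v^k$ for large $k$.

By the same compactness we can choose, among these limits $\psi$, functions $\bar\psi^k$ with $\psi^k-\bar\psi^k\to0$ uniformly. The vector $e=(x^k-x^*,\ \psi^k-\bar\psi^k,\ \tilde\nu^k)$ then tends to zero uniformly and satisfies

$$\dot e=He+b_0(\mu-\nu_1^k),\qquad
H=\begin{pmatrix}A&-BP^{-1}B^\top&0\\-Q&-A^\top&-\tilde D^\top\\0&0&0\end{pmatrix},\quad
b_0=\begin{pmatrix}0\\D_1^\top\\0\end{pmatrix},\tag{3}$$

where $\tilde D$ consists of the rows $D_2,\dots,D_m$.

*Differentiation of $y$.* We have $y=\ell_0e$ with $\ell_0=(D_1,0,0)$. Define

$$\ell_{j+1}=\dot\ell_j+\ell_jH,\qquad b_{j+1}=Hb_j-\dot b_j .$$

By A3, for $j\le r-1$ we have $\ell_j=(L_j,0,0)$ and $b_j=(-1)^j(0,L_j,0)^\top$. Also $\ell_r=(L_r,-L_{r-1}BP^{-1}B^\top,0)$. Therefore $\ell_ib_j=0$ for $i,j\le r-1$, while

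$$\gamma:=\ell_rb_{r-1}=(-1)^r(L_{r-1}B)P^{-1}(L_{r-1}B)^\top\ne0 .$$

Now $\frac d{dt}(\ell_ib_j)=\ell_{i+1}b_j-\ell_ib_{j+1}$. So if all the products with $i+j=n-1$ vanish, all those with $i+j=n$ are equal. By induction, $\ell_jb_0=0$ for $j\le2r-2$ and $\ell_{2r-1}b_0=\gamma$. From (3),

$$y^{(j)}=\ell_je\quad(j\le2r-1),\qquad y^{(2r)}=\ell_{2r}e+\gamma(\mu-\nu_1^k).$$

Put

$$\alpha=\ell_{2r}b_0/\gamma,\qquad\rho=\exp\Big(-\int_{t_0}^t\alpha\Big),\qquad\ell=(\ell_{2r}-\alpha\ell_{2r-1})/\gamma .$$

Then (2) holds with $\mu^k=\mu+\ell e$. By construction $\ell b_0=0$, so the derivative of $\ell e$ is $(\dot\ell+\ell H)e$. This is continuous and tends to zero uniformly. ∎

Choose $k_1$ and $\kappa>0$ so that, for $k\ge k_1$, equation (2) holds, $\dot\mu^k$ has the sign of $\dot\mu$, and $|\dot\mu^k|\ge\kappa$. Shrink $J$ once more so that every $\pi_1^j$ with $j<k_1$ is constant on it. Put $f^k=\mu^k-\nu_1^k$.

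**Lemma 3:** For $k\ge k_1$, one can remove at most $Z_k=(r+1)2^{k-k_1+1}$ points from the interior of $J$ so that $f^k$ has constant nonzero sign on each remaining interval.

**Proof:** Suppose $\dot\mu>0$. The other case is the same, with right endpoints in place of left endpoints.

Let $n_j$ be the number of components of $\{D_1x^j>d_1\}$ in the interior of $J$, and let $N_k=\sum_{k_1\le j<k}n_j$. We have $N_{k_1}=0$. Assume inductively that $N_k$ is finite.

The left endpoints of these $N_k$ components divide $J$ into at most $N_k+1$ open intervals. On each of them every $\pi_1^j$ with $j<k$ is nonincreasing. Since $\lambda_j^k\ge0$, the function $f^k$ is strictly increasing there. Thus removing at most $2N_k+1$ points leaves intervals on which $f^k$ has constant nonzero sign.

By (2), $\rho y^{(2r-1)}$ is strictly monotone on each of at most $2N_k+2$ closed intervals covering $J$. It therefore has at most $2N_k+2$ zeros. By Rolle's theorem, $\dot y$ has at most $2N_k+2r$ zeros, and $n_k$ is finite.

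All but at most two components of $\{y>0\}$ have $y=0$ at both ends, and so contain a zero of $\dot y$. Each gap between consecutive components contains a local minimum of $y$. Hence $2n_k-3\le2N_k+2r$, which gives $n_k\le N_k+r+1$. Equivalently,

$$N_{k+1}+r+1\le2(N_k+r+1).$$

Thus $N_k+r+1\le(r+1)2^{k-k_1}$, and $2N_k+1\le Z_k$. ∎

**Proof of Theorem 1:** Put $\delta=\kappa|J|2^{-s_k}/16$. For any number $v$, the set $\{|\mu^k-v|<\delta\}$ has measure at most $2\delta/\kappa$. Since $\nu_1^k$ takes at most $2^{s_k}$ values, $|f^k|\ge\delta$ outside a set of measure at most $|J|/8$.

Divide $J$ into $2Z_k$ equal open cells. By Lemma 3, $f^k$ has constant sign on at least half of them. Fix a nonnegative $\phi\in C_c^\infty(0,1)$ with $\phi\ge1$ on $[\frac14,\frac34]$. On each cell of constant sign, let $\Psi$ be $\phi$, rescaled in time to fit the cell and multiplied by the sign of $f^k$. Put $\Psi=0$ elsewhere.

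Then $f^k\Psi\ge0$, and $|\Psi|\ge1$ on a set of measure at least $|J|/4$. Therefore

$$\int_Jf^k\Psi\,dt\ge\delta|J|/8 .$$

The $j$th derivative of $\Psi$ is $O(Z_k^j)$. Substitute (2) for $f^k$ and integrate by parts $2r-i$ times, with $i=0$ or $i=r$. For a constant $c'$ independent of $k$,

$$\delta|J|/8\le c'Z_k^{2r-i}\int_J|y^{(i)}|\,dt .$$

The case $i=0$ is the second inequality in (1). The case $i=r$ gives the first, because

$$y^{(r)}=L_r(x^k-x^*)+L_{r-1}B(u^k-u^*)$$

has $L_1(J)$ norm $O(\|u^k-u^*\|)$. ∎

## 4. PROBLEMS WHICH ATTAIN THE BOUND

Let $A,B$ and the single row $D$ be constant, and suppose $A$ has no eigenvalue on the imaginary axis. Let $G(s)=D(s-A)^{-1}B$, and suppose $G(0)\ne0$. Let $r$ be the least integer with $DA^{r-1}B\ne0$.

Choose $T$ so that $|G(i\omega)|$ is nonincreasing for $\omega\ge2\pi/T$. Every sufficiently small $T$ will do, because $|G(i\omega)|^2$ is a nonnegative rational function tending to zero. For $G(s)=(s+1)^{-r}$ every $T$ will do. With $\mu(t)=\beta+t/T$, consider

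$$
\begin{aligned}
\text{Minimize}\quad&\int_0^T\left[\tfrac12|u|^2-\mu(t)Dx\right]dt\\
\text{Subject to}\quad&\dot x=Ax+Bu,\quad x(0)=x(T),\quad|u|\le R,\quad Dx\le0 .
\end{aligned}\tag{1}
$$

Let $\epsilon_j(t)$ be the $j$th binary digit of $t/T$.

**Theorem 1:** Under these conditions, take $\beta>0$ sufficiently large and then $R$ sufficiently large. Then (1) satisfies A1–A4 with $I=(0,T)$ and $u^*=0$. Both versions of the algorithm produce $\pi^0=1$ and $\pi^k=\epsilon_k$ a.e. for $k\ge1$. Moreover $s_k=k$, and

$$\|u^k\|=O(2^{-(r+1)k}),\qquad\max_t|Dx^k(t)|=O(2^{-(2r+1)k}).$$

Thus both bounds of Theorem 3.1 are attained up to constant factors.

**Lemma 1:** If $a_1>0$ and $a_n$ is nonincreasing with limit zero, then $\sum_{n\ge1}a_nn^{-1}\sin n\theta>0$ for $0<\theta<\pi$.

**Proof:** The Fejér–Jackson inequality [6] states that $F_N(\theta)=\sum_{n=1}^Nn^{-1}\sin n\theta>0$ for all $N\ge1$ and $0<\theta<\pi$. Summation by parts turns our series into $\sum_N(a_N-a_{N+1})F_N(\theta)$. ∎

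**Proof of Theorem 1:** Let $Yu=Dx$. The operator $YY^*$ multiplies the $n$th Fourier coefficient by $a(n)=|G(2\pi in/T)|^2$. These numbers are positive, even in $n$, and nonincreasing for $n\ge1$. They are asymptotic to a positive multiple of $n^{-2r}$. In particular, $Y^*$ is bounded from $L_2$ to $L_\infty$.

A feasible control has cost at least $\frac12\|u\|^2$, so $u^*=0$. Assumptions A1 and A3 are immediate. A small constant control with $G(0)u<0$ gives A2.

For A4, positivity of $\mu$ gives $V(\theta\phi)\ge\theta\int\mu\phi$. The function $v=-Y^*(YY^*)^{-1}\phi$ is smooth, since $1/a(n)$ grows polynomially. For small $\theta$, the control $\theta v$ is feasible for $V(\theta\phi)$ and costs $\theta\int\mu\phi+O(\theta^2)$.

Now define $\nu^0=0$. For $k\ge1$ put $M=2^{k-1}$ and

$$\nu^k=\beta+2^{-k}+\sum_{j=1}^{k-1}2^{-j}\epsilon_j .\tag{2}$$

With braces denoting fractional part, we have a.e.

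$$\mu-\nu^k=\frac1M\left(\{Mt/T\}-\tfrac12\right)=-\frac1{\pi M}\sum_{n\ge1}\frac{\sin(2\pi nMt/T)}n .$$

We claim that the iterates are $u^k=Y^*(\mu-\nu^k)$. These controls are uniformly bounded, and we take $R$ larger than their bound. Each minimizes $C(u)+\int\nu^kYu$. For $k\ge1$,

$$Yu^k=-\frac1{\pi M}\sum_{n\ge1}\frac{a(nM)}n\sin(2\pi nMt/T).\tag{3}$$

The control $u^0$ solves Step 0. Also $Yu^0=a(0)(\beta+\frac12)+Yu^1$, which is positive for large $\beta$. Thus $\pi^0=1$.

Suppose the current cuts are $1,\epsilon_1,\dots,\epsilon_{k-1}$. They are constant on each interval $(jT/M,(j+1)T/M)$, and (3) has mean zero on each such interval. So $u^k$ satisfies all the cuts with equality. The coefficients in (2) are positive and hence are Lagrange multipliers. Therefore $u^k$ is the unique solution of the subproblem, and no cut is discarded.

By Lemma 1 and oddness, (3) is positive exactly where $\frac12<\{Mt/T\}<1$. Hence $\pi^k=\epsilon_k$ a.e., which completes the induction.

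The estimates follow from $a(n)=O(n^{-2r})$, from (3), and from

$$\|u^k\|^2=\frac T{2\pi^2M^2}\sum_{n\ge1}\frac{a(nM)}{n^2}.\qquad∎$$

**Remark:** The bounds are also attained, for every $r$, with a fixed initial state as in [7, (4.1)]. Let $e_1,\dots,e_l$ be an orthonormal basis for the orthogonal complement of the controls which steer $0$ to $0$. These functions are smooth on $[0,T]$. Let $x_{e_i}$ be their periodic responses.

Write $u=v+\sum w_ie_i$ with $v$ orthogonal to the $e_i$. Then $\|u\|^2=\|v\|^2+|w|^2$ and $x=\tilde x+\sum w_ix_{e_i}$, where $\dot{\tilde x}=A\tilde x+Bv$ and $\tilde x(0)=\tilde x(T)=0$.

Treat $w$ as an additional state which is constant on $[0,T]$. Generate it on a preliminary interval $[-1,0]$, free of state constraints, by $\dot w=\hat v$ and $w(-1)=0$, at cost $\frac12\int|\hat v|^2$. The best choice is $\hat v\equiv w$. With a sufficiently large control bound, this problem has the same order, cuts and error norms as (1).

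## 5. THE NUMBER OF CUTS AFTER DISCRETIZATION

In [7, Section 6] the cuts serve to keep the discretized problem small, and for linear costs the algorithm terminates. We examine how small the final problem can be for the class

$$
\begin{aligned}
\text{Minimize}\quad&hz(T)\\
\text{Subject to}\quad&\dot z=Fz+fy,\quad\dot y=u,\quad|u|\le1,\\
&y(t)\ge d_l(t)\quad(l=1,\dots,m).
\end{aligned}\tag{1}
$$

Here $z\in\mathbb R^n$, $y$ is scalar, $F,f,h$ are constant, and $z(0),y(0),y(T)$ are given. The Euler scheme with $\Delta=T/K$ gives, up to an additive constant, the cost

$$\Delta\sum_{i=0}^{K-1}\mu_iy_i,\qquad\mu_i=h(1+\Delta F)^{K-1-i}f .$$

The corresponding continuous multiplier is $\mu(t)=he^{(T-t)F}f$.

A *cut* is now any inequality $\sum_{i,l}\pi_{il}(d_l(i\Delta)-y_i)\le0$ with $\pi_{il}\in\{0,1\}$. A family of cuts is *exact* if substituting it for the discrete state constraints leaves the optimal value unchanged. Let $\chi(K)$ be the least size of an exact family. When the algorithm stops it holds an exact family, whatever rules it uses for ties and for dropping cuts.

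**Assumption A5:** There is $\tau>0$ such that, for large $K$, the discrete problem has an optimal solution with $|u_i|<1$ at $(\tau-o(1))K$ consecutive indices.

**Theorem 1:** Suppose (1) satisfies A5.

(a) If $\mu$ is a nonconstant polynomial, then $\chi(K)\ge\log_{m+1}K-O(1)$.

(b) If $\mu$ is not a polynomial, then $\chi(K)\ge\left(\dfrac{2\tau}{3n}-o(1)\right)K$.

**Remarks:** Neither order can be raised. The individual constraints always form an exact family, so $\chi(K)\le m(K+1)$. If $\mu=T-t$, $y(0)=y(T)=0$ and the constraint is $y\ge0$, then $\mu_i=\Delta(K-1-i)$. The binary digits of $K-1-i$ then give an exact family of $\lceil\log_2K\rceil$ cuts. Part (b) needs no genericity assumption, and in particular it covers rational data.

**Lemma 1:** If an exact family has $k$ members, there are $\lambda_j\ge0$ and integers $a_{ji}\in\{0,\dots,m\}$ such that

$$\mu_i=\sum_{j=1}^k\lambda_ja_{ji}\tag{2}$$

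at $L=(\tau-o(1))K$ consecutive indices.

**Proof:** Put $a_{ji}=\sum_l\pi^j_{il}$. The solution in A5 satisfies all cuts, so by exactness it solves the linear program with these cuts. By duality there are $\lambda_j\ge0$ such that it minimizes $\sum_i(\mu_i-\sum_j\lambda_ja_{ji})y_i$ subject only to the control bounds and end conditions. If $|u_{i-1}|<1$ and $|u_i|<1$, then $y_i$ alone can be moved in either direction. Its coefficient must therefore vanish. ∎

**Lemma 2:** For each complex $\zeta\ne0$ there is $c>0$ such that, for every $K$, no nonzero integer polynomial with coefficients bounded in absolute value by $cK$ vanishes at $1+\zeta/K$.

**Proof:** This is clear if $\zeta$ is transcendental. Suppose $\zeta$ is algebraic, with degree $d$ and norm $N(\zeta)$. If an integer polynomial with leading coefficient $b$ vanishes at $1+\zeta/K$, then $b(1+\zeta/K)$ is an algebraic integer. Hence so is $b\zeta/K$. Its norm is a nonzero integer, which gives $|b|\ge K|N(\zeta)|^{-1/d}$. ∎

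**Proof of Theorem 1:** Take $k=\chi(K)$.

(a) If $\mu$ has degree $d\ge1$, the binomial theorem shows that $\mu_i$ is a polynomial of degree $d$ in $i$. The left side of (2) then takes at least $L/d$ values. The right side takes at most $(m+1)^k$ values.

(b) The polynomials $g$ with $hF^jg(F)f=0$ for all $j\ge0$ form a nonzero ideal. Its monic generator is not a power of the variable, since otherwise $\mu$ would be a polynomial. So all members of the ideal have a common root $\alpha\ne0$. Apply Lemma 2 to $\zeta=\alpha T$, and put $H=\lfloor cK\rfloor$.

For large $K$ the matrix $W=1+\Delta F$ is invertible. Listing the indices in (2) backwards, we have for some $i_0\ge0$

$$hW^{i_0+i}f=\sum_j\lambda_ja_{ji}\qquad(0\le i<L).$$

To each vector $(p_0,\dots,p_{L-n})\in\{0,\dots,H\}^{L-n+1}$ assign the $nk$ integers

$$\sum_ip_ia_{j,i+l}\qquad(1\le j\le k,\ 0\le l<n).\tag{3}$$

This assignment is injective. Otherwise the difference of two vectors would give a nonzero integer polynomial $p$, with coefficients bounded by $H$, such that $hW^{i_0+l}p(W)f=0$ for $0\le l<n$. By the Cayley–Hamilton theorem and the invertibility of $W$, the matrices $W^{i_0+l}$ span all polynomials in $F$. Thus $p(1+\Delta s)$ would belong to the ideal and vanish at $s=\alpha$, contrary to Lemma 2.

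Now choose the $p_i$ independently and uniformly. Hoeffding's inequality [5] says that a sum of at most $L$ independent variables in $[0,mH]$ differs from its mean by more than $t$ with probability at most $2\exp(-2t^2/(Lm^2H^2))$. Take $t=mH\sqrt L\log K$. Since $k\le m(K+1)$, for large $K$ at least half the vectors have all the sums (3) within $t$ of their means. By injectivity,

$$\tfrac12(H+1)^{L-n+1}\le\left(2mH\sqrt L\log K+1\right)^{nk}.$$

Taking logarithms gives $L\le(\frac32+o(1))nk$. ∎

## 6. EXAMPLES

**Example 1:** Let $\mu\in C^1[0,1]$, with $\mu(0)\ge0$ and $\dot\mu\ge\kappa>0$. Consider, without a control bound,

$$
\begin{aligned}
\text{Minimize}\quad&\int_0^1\left[\tfrac12u^2-\mu x\right]dt\\
\text{Subject to}\quad&\dot x=u,\quad x(0)=x(1)=0,\quad x\le0 .
\end{aligned}\tag{1}
$$

The solution is $u^*=0$. Here the best constant can be found.

**Theorem 1:** For (1), both versions of the algorithm satisfy

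$$\|u^k\|^2\ge\frac{\kappa^2}{720}\,16^{1-k}\qquad(k\ge1).$$

Equality holds for every $k$ when $\mu=\beta+\kappa t$ with $\beta\ge0$.

**Proof:** Multipliers exist as in Section 2, and $-\dot u^k=\mu-\nu^k$. The trajectory $x^0$ is strictly concave, so $\pi^0=1$ on $(0,1)$.

Let the left endpoints of the components of $\{x^j>0\}$, $j<k$, divide $(0,1)$ into $M_k$ intervals. Then $M_1=1$. On each interval $\nu^k$ is nonincreasing, so $u^k+\kappa t^2/2$ is concave. Hence $u^k$ has at most $2M_k$ zeros.

Suppose $\{x^k>0\}$ has $n$ components whose left endpoints lie in $(0,1)$. Then $u^k$ has a zero in each of them, a zero in each gap between them, and a zero before the first. Thus $n\le M_k$, and so $M_k\le2^{k-1}$.

On one of the intervals, say $(a,b)$ of length $\ell$, put $\phi=(t-a)^2(b-t)^2$. By concavity and the Schwarz inequality,

$$\frac{\kappa\ell^5}{30}=\kappa\int_a^b\phi\le-\int_a^bu^k\ddot\phi\le\left(\frac{4\ell^5}5\int_a^b(u^k)^2\right)^{1/2}.$$

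So $\int_a^b(u^k)^2\ge\kappa^2\ell^5/720$. Summing over the intervals and using $\sum\ell^5\ge M_k^{-4}$ proves the inequality.

For $\mu=\beta+\kappa t$, put $M=2^{k-1}$, $B_3(s)=s(s-\frac12)(s-1)$, and

$$x^k(t)=-\frac\kappa{6M^3}B_3(\{Mt\}),\qquad\nu^k=\beta+\kappa\Big(2^{-k}+\sum_{j=1}^{k-1}2^{-j}\epsilon_j\Big).$$

This trajectory is $C^1$, vanishes at $0$ and $1$, and satisfies $-\ddot x^k=\mu-\nu^k$. It has mean zero on each interval $(j/M,(j+1)/M)$, and its positive set is a.e. $\{\epsilon_k=1\}$. The induction in Theorem 4.1 shows that it is the $k$th iterate. Direct integration gives $\|u^k\|^2=\kappa^2M^{-4}/720$. ∎

This example also bears on the preference stated in [7, Section 5] for integral cuts over the pointwise cuts of Levitin and Polyak. Take $\mu=\beta+\kappa t$ with $\beta>0$, and impose any $k$ cuts $x(t_j)\le0$. Between cut points the solution has $-\dot u=\mu\ge\beta$. Hence $\int u^2\ge\beta^2\ell^3/12$ on each such interval of length $\ell$, and

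$$\|u\|\ge\frac\beta{\sqrt{12}\,(k+1)}.$$

Accuracy $\varepsilon$ thus requires at least order $1/\varepsilon$ pointwise cuts, but only $\log_4(1/\varepsilon)+O(1)$ integral cuts. The last of those integral cuts, however, has order $\varepsilon^{-1/2}$ switching times.

**Example 2:** Insert a real coefficient $a$ into the numerical example of [7, Section 7]:

$$
\begin{aligned}
\text{Minimize}\quad&z(2)\\
\text{Subject to}\quad&\dot z=az+y,\quad\dot y=u,\quad|u|\le1,\\
&z(0)=2,\quad y(0)=0,\quad y(2)=\tfrac12,\\
&y\ge-\tfrac t2-\tfrac18,\quad y\ge\tfrac t2-\tfrac78 .
\end{aligned}
$$

For large $K$ the weights $\mu_i=(1+a\Delta)^{K-1-i}$ are positive. The discrete optimum is therefore the least feasible trajectory, which is the restriction to the grid of

$$y^*(t)=\max\left\{-t,\ -\tfrac t2-\tfrac18,\ \tfrac t2-\tfrac78,\ t-\tfrac32\right\}.$$

On $[\frac14,\frac54]$ a state constraint is active and the slope is $\pm\frac12$. So A5 holds with $\tau=\frac12$. Outside this interval, $y_i\ge y^*(i\Delta)$ already follows from the control bounds and end conditions.

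For $a=0$, the case treated in [7], the weights are equal. The single cut which sums one active constraint at each grid point of $[\frac14,\frac54]$ is then exact. For every fixed $a\ne0$,

$$\left(\tfrac13-o(1)\right)K\ \le\ \chi(K)\ \le\ \tfrac12K+1 .$$

The lower bound is Theorem 5.1(b), and the upper bound comes from imposing the active constraints separately. Although the optimal control is unchanged, aggregation can now save asymptotically at most a third of those constraints.
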